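# Learning on Large Scale Screens with Misspecified Library Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative model of a synthesized library can stand in for the negative examples of a screen, so that only hits need to be sequenced. We determine the worst-case sequencing cost of learning a sequence-to-activity map when that model is wrong. We assume the map lies in a known class of at most $e^d$ functions, the hit rate $\pi$ is known, and each cell can be sorted $k\le 1/(8\pi)$ times with independent outcomes. Suppose the library is distorted by a bounded factor, and we want relative error $\varepsilon$ well below the size of the distortion. With one sort, the cost is $\Theta(d/(\pi\varepsilon^2))$ reads under the best allocation, which is no better than random sampling. With $k\ge2$ sorts it is $\Theta(d/(\varepsilon^2\sqrt{k\pi}))$. If every activity is either at most $\pi$ or at least a constant, two sorts remove the dependence on $\pi$. The first two rates are cases of one minimax formula, which covers any distortion and any number of unsorted library reads. It is sharp up to constants for bounded distortion, and otherwise up to a logarithm in one term, for $d$ at least that logarithm.

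---

High throughput screens test far more cells than anyone can afford to sequence. Weinstein, Slabodkin, Gollub and Wood [1] proposed to spend the whole sequencing budget on active cells, and to account for the rest with a generative model of the library [2]. They estimate that their method, LeaVS, multiplies the effective dataset size by roughly the inverse hit rate.

Their analysis takes the library model to be exact, and they leave open how to handle a misspecified model or a limited library sample. The difficulty is that a sequence can be common among the hits for two reasons: it may be more active than expected, or more abundant than expected. When hits are rare, the relevant abundances concern a part of the library that ordinary sequencing almost never reaches.

In this article we work out how much of the acceleration survives. A standard screen loses all of it, in the worst case, once we ask for more accuracy than the library model has. Sorting the hits a second time, independently of the first, recovers the square root of the acceleration. No fixed number of sorts recovers more.

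## 1 Problem Setup and Approach

Sequences $x$ lie in a finite set $\mathcal X$ and are drawn from an unknown library distribution $p$. We want to learn $f(x)=p(y=1\mid x)$. The hit rate is $\pi=\mathbb E_pf>0$, and hits have distribution $p_+=pf/\pi$. We score a predictor $h$ by its relative error,
$$\operatorname{err}(h)=\frac{\mathbb E_p|h-f|}{\pi}.$$
Predicting that nothing is active gives error one.

We allow the following experiments.

1. Deliver the library into an unlimited number of cells.
2. Sort each cell $k$ times, giving it a pass/fail pattern in $\{0,1\}^k$. The frequency of every pattern is observed exactly, so $\pi$ is known.
3. Take $n$ *reads*. For each, choose a *pool*, meaning a set of patterns with positive probability. Observe the sequence and pattern of a random cell from that pool. The choice may depend on all earlier data.

We also have $M\ge0$ *library reads*, drawn independently from $p$. A *protocol* is a rule for choosing pools together with a rule for producing $h$. Throughout,
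$$m=n+M,\qquad t=k-1.$$

**Baseline.** For a class of $e^d$ candidate maps, sequencing random cells gives error $\varepsilon$ with $O(d/(\pi\varepsilon^2))$ reads. With an exact library model, $O(d/\varepsilon^2)$ hits suffice (Appendix A.4). The ratio $1/\pi$ is the acceleration at stake.

**Sorting again.** Given its sequence, a cell's chance of passing a second sort does not depend on how abundant that sequence is. Repeat sorts therefore measure activity without reference to the library. They say nothing about sequences that never pass, so we use the library model to rule those out.

**Contributions.** First, we give a training method that combines repeat sorts, library reads and an imperfect library model (Section 3). Second, for finite well-specified classes and independent sorts, we bound the minimax error over all protocols from both sides (Theorem 1). The lower bound needs rare hits and a mild condition on $d$, and matches up to a logarithm in one term. Third, we show that two sorts restore the full acceleration when there are no weakly active sequences (Theorem 2).

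## 2 Related Work

The confounding of abundance with activity is familiar in ecology as sampling bias in presence-only data [3]. Estimating detection probabilities from individuals detected repeatedly is the idea behind capture–recapture regression [4, 5]. Classifying positives against a background sample is also standard [6], and is used to estimate enrichment in screens [7]. Our objective combines these two likelihoods, and neither is new. Our contribution is their joint sample complexity and the lower bound over adaptive protocols.

Positive-unlabeled learning has finite-sample theory for classification risk [8, 9], including settings with instance-dependent labeling [10]. The closest work on an imperfect reference distribution is by Lee, Mehrotra and Zampetakis [11], who learn deterministic concepts to additive error. Our trimming step borrows from their approach of cutting away regions that hold few positives, and from the constrained formulation of [12]. We estimate probabilities to relative error, and the square-root law arises from activities strictly between zero and one.

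Relative-error learning from positive examples was introduced in [13] and developed in [14], with an exactly known background distribution. Our proofs use the standard Hellinger analysis of maximum likelihood [15] and a version of Assouad's method [16].

## 3 Method

### 3.1 Training

Spend half the reads on cells that passed the first sort. For each, record the sequence $x_i$ and the number $z_i\in\{0,\dots,t\}$ of later sorts it passed. Spend the other half on the pool of all cells, which gives further library reads $x'_j$.

To simplify notation, we describe the method with $n$ hits and $m\ge n$ library reads. For $n\ge2$, this overstates the true counts by at most a factor of three, which affects only constants.

Let $\lambda=n/(\pi m)$. Over a model class $\mathcal F$, choose $g$ to maximize
$$\mathcal L(g)=\sum_{i=1}^n\log\frac{\lambda g(x_i)}{1+\lambda g(x_i)}+\sum_{j=1}^m\log\frac1{1+\lambda g(x'_j)}+\sum_{i=1}^n\log\operatorname{Bin}\big(z_i;t,g(x_i)\big).\tag1$$
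The first two terms classify hits against library reads. The third predicts the repeat sorts. None uses the library model.

### 3.2 Trimming

The fit $g$ may predict high activity in a region that contains almost no hits and is too small for the library reads to reach. We remove such a region with the library model $\hat p$.

Fix a level $\gamma\ge0$ and an allowance $\alpha>0$. Each competitor $g'\in\mathcal F$ marks a set where it says $g$ is much too high,
$$S_{g'}=\{x:g(x)>\max(4g'(x),\gamma)\}.$$
Consider the sets $S_{g'}$ that contain at most a fraction $4\alpha$ of the sequenced hits. There is at least one, since $S_g$ is empty. Among them, let $\hat S$ maximize $\mathbb E_{\hat p}[g\,\mathbb I_{S}]$. Return
$$h(x)=g(x)\,\mathbb I(x\notin\hat S).\tag2$$

## 4 Theory

### 4.1 Misspecified Libraries

**Assumption 1 (Well-specified activity model).** We have $f\in\mathcal F$, a known class of at most $e^d$ functions $\mathcal X\to[0,1]$, with $d\ge1$.

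**Assumption 2 (Library distortion).** We have $p=w\hat p$, where $\hat p$ is known and $w>0$ satisfies $\max w\le\Gamma\min w$.

**Assumption 3 (Independent sorts).** Given $x$, a cell's $k$ outcomes are independent $\operatorname{Bernoulli}(f(x))$ variables.

For a network stored at finite precision, $d$ is at most its size in bits. An exact library model has $\Gamma=1$. We write $\Gamma=\infty$ when $p$ is unrestricted.

With one sort, confounding affects any class that contains two comparable maps with the same small active region.

**Proposition 1 (Confounding).** *Let $k=1$ and $G\ge1$. Suppose $f$ and $g$ vanish outside $S$, with $1/G\le f/g\le G$ on $S$, and let $\eta=\hat p(S)\le1/(G+1)$. There is a library $p'$ with distortion at most $G^2$ such that $(\hat p,f)$ and $(p',g)$ have the same hit rate and hit distribution. Under every protocol, their data distributions are within total variation $2m\eta(G-1)$.*

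Proof in Appendix A.1.

### 4.2 The Minimax Error

For given $\mathcal X$, $\mathcal F$ and $\hat p$, consider the smallest error that some protocol guarantees with probability $3/4$, over all $(p,f)$ that satisfy Assumptions 1–3 and have hit rate $\pi$. The protocol may use $\Gamma$. Let $\varepsilon^*$ be the supremum of this error over $\mathcal X$, $\mathcal F$ and $\hat p$.

The answer depends on an effective number of reads for separating activity from abundance,
$$W(u)=\pi m+\min\Big\{u,\sqrt{(k-1)\pi m u}\Big\}.$$
Define
$$R(\ell)=\min\left\{1,\ \sqrt{\frac dn}+\min\left\{\log\Gamma,\ \sqrt{\frac d{W(n)}}+\frac d{\ell\,W(n/\Gamma)}\right\}\right\}.$$
Below, $c$ and $C$ denote positive absolute constants.

**Theorem 1 (Minimax error).** *Under Assumptions 1–3,*
$$\varepsilon^*\le C\,R(1).$$
*Let $\Lambda=\log(2+\min\{\Gamma,1/\pi\})$. If also $k\pi\le1/8$ and $d\ge\Lambda$, then*
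$$\varepsilon^*\ge c\,R(\Lambda).$$

Proof in Appendices A.2–A.5. Each term has a distinct source:

- $\sqrt{d/n}$ is the error with an exact library model.
- $\log\Gamma$ is the price of trusting an inexact one.
- $\sqrt{d/W(n)}$ is the price of measuring activity levels without it.
- $d/W(n/\Gamma)$ comes from regions where a plausible model greatly overpredicts activity.

Setting $M=0$ and solving for $n$ gives the following.

**Corollary 1 (Sequencing cost).** *Under all the hypotheses of Theorem 1, with $M=0$ and $\varepsilon\le c$, the worst-case number of reads needed for error $\varepsilon$ has the following order.*

| Library model | One sort | $k\ge2$ sorts |
|---|---|---|
| Accurate: $\log\Gamma\le c\varepsilon$ | $\dfrac d{\varepsilon^2}$ | $\dfrac d{\varepsilon^2}$ |
| Rough: $C\varepsilon\le\log\Gamma\le1$ | $\dfrac d{\pi\varepsilon^2}$ | $\dfrac d{\varepsilon^2\sqrt{k\pi}}$ |
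| None: $\Gamma=\infty$ | $\dfrac d{\pi\varepsilon^2}$ | $\dfrac d{\varepsilon^2\sqrt{k\pi}}+\dfrac d{\pi\varepsilon}$ |

*The term $d/(\pi\varepsilon)$ is sharp up to a factor $\log(1/\pi)$. All other terms are sharp up to constants.*

So a rough model alone leaves the cost near $1/\pi$, and so does repeat sorting alone. Together they reduce it to $1/\sqrt\pi$. At a hit rate of $10^{-9}$, these factors are $10^9$ and about $3\times10^4$.

Why a square root? Consider a region with activity $v$ that supplies a constant share of the hits. Its library mass is about $\pi/v$, so it receives about $\pi m/v$ library reads. Its sequenced hits pass about $ntv$ repeat sorts. Library reads thus calibrate very weak sequences, and repeat sorts calibrate strong ones. The hardest level lies in between, where both counts are $\sqrt{t\pi mn}$.

One might hope to do better by sequencing the cells that pass twice. The lower bound shows that this can fail, because a small population of stronger sequences crowds out the weak ones in every such pool.

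### 4.3 Recovering the Full Acceleration

If the intermediate activity levels are absent, the dependence on $\pi$ disappears.

**Theorem 2 (Separated activity levels).** *Let Assumptions 1–3 hold, and let $\beta,\varepsilon,\delta\in(0,1)$.*

*(a) Suppose $k\ge2$, $\Gamma<\infty$, and every $x$ has $f(x)\le\pi$ or $f(x)\ge\beta$, with $\beta$ known. Even with $M=0$, the method of Section 3 achieves error $\varepsilon$ with probability $1-\delta$ once*
$$n\ge C\,\frac{d+\log(1/\delta)}{\beta}\left(\frac1{\varepsilon^2}+\frac\Gamma\varepsilon\right).$$

*(b) Suppose $k=1$, $\Gamma\ge2$, $\pi\le1/8$ and $\varepsilon\le c$. There are a library model and a class with all activities in $\{0\}\cup[1/4,1]$ for which every protocol that guarantees error $\varepsilon$ with probability $3/4$ needs $n+M\ge cd/(\pi\varepsilon^2)$.*

Proof in Appendix A.6. For constant $\beta$ and $\Gamma$, one additional sort therefore saves a factor of order $1/\pi$ in the worst case.

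## 5 Discussion

An approximate library model can rule out inactive regions, but it cannot fix activity levels more precisely than its own error. Repeat sorts supply those levels. Checking the model's overall fit does not avoid the problem: in the one-sort lower bound, $\hat p$ is within total variation $2\pi$ of the true library.

**Limitations and assumptions.** The results are statistical. We do not claim that (1) and (2) can be optimized efficiently, and we report no experiments. The rates in Theorem 1 are worst-case over model classes, and a particular class may be easier. Assumption 3 fails if a cell has a persistent state, such as its expression level, that affects every sort. The lower bounds concern one library with binary readouts. They do not cover sequence-specific capture or the synthesis of new libraries, as in [17].

**Future directions.** The factor $\Lambda$ between the two bounds remains open. It would also be useful to know which quantitative readouts, such as binding counts, can take the place of a second sort.

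## Appendix A: Proofs

Write $\mathbb E$ for $\mathbb E_p$, and $\mathbb E[\,\cdot\,;B]$ for the expectation restricted to $B$. Set
$$D=d+\log(3/\delta),\qquad \Delta=(\sqrt f-\sqrt g)^2.$$

### A.1 Proof of Proposition 1

Put $p'=\hat pf/g$ on $S$. Off $S$, put $p'=\kappa\hat p$, where $\kappa=(1-p'(S))/(1-\eta)$. Since $\eta/G\le p'(S)\le G\eta$ and $\eta\le1/(G+1)$, we have $1/G\le\kappa\le G$. So the distortion is at most $G^2$.

We have $p'g=\hat pf$, so the hit rates and hit distributions agree. The libraries differ in total variation by at most $\sum_S|p'-\hat p|\le\eta(G-1)$. The negative pool has law $(p-\pi p_+)/(1-\pi)$, and $\pi\le\eta\le1/2$, so the negative pools differ by at most twice that. Coupling the $m$ reads one at a time proves the claim. ∎

### A.2 The Likelihood Fit

We use the following standard fact. Suppose an objective $L$ satisfies, for each $g\in\mathcal F$,
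$$\mathbb E_{\rm data}\exp\big((L(g)-L(f))/2\big)\le e^{-Q(g)}.$$
Markov's inequality gives $\Pr(L(g)\ge L(f))\le e^{-Q(g)}$. By a union bound,
$$\text{with probability at least }1-\delta/3,\text{ every maximizer }g\text{ has }Q(g)\le D.\tag3$$

**Lemma 1.** *With probability at least $1-\delta/3$, the maximizer $g$ of (1) satisfies*
$$\mathbb E\,\frac{\Delta}{1+\lambda g}\le\frac{2\pi D}n,\qquad\mathbb E\big[f\min(1,t\Delta)\big]\le\frac{6\pi D}n.\tag4$$

*Proof.* Fix $g$, and write $a=\lambda f$ and $a'=\lambda g$. The Hellinger affinity of the two binomial laws at $x$ is
$$A=\Big(\sqrt{fg}+\sqrt{(1-f)(1-g)}\Big)^t\le e^{-t\Delta/2}.$$
The expectation of $\exp((\mathcal L(g)-\mathcal L(f))/2)$ factors over the reads. Bound each factor $y$ by $e^{y-1}$, and use $np_+=m\,a\,p$. This gives $Q(g)=m\,\mathbb E\,\Psi(A)$, where
$$\Psi(A)=1+a-\sqrt{\frac{1+a}{1+a'}}\Big(1+\sqrt{aa'}\,A\Big).$$
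Let $y=(1+\sqrt{aa'})/\sqrt{(1+a)(1+a')}\le1$. Since $1-y\ge(1-y^2)/2$,
$$\Psi(1)=(1+a)(1-y)\ge\frac{\lambda\Delta}{2(1+\lambda g)}.$$
Also $\Psi(0)\ge1+a-\sqrt{1+a}\ge a/2$.

The function $\Psi$ is affine and nonincreasing in $A$. Hence $\Psi(A)\ge\Psi(1)$, and
$$\Psi(A)\ge(1-A)\Psi(0)\ge\lambda f\min(1,t\Delta)/6.$$
Apply (3), with $m\lambda=n/\pi$. ∎

Define
$$\omega(v)=\frac1{1+\lambda v}+\min(1,tv),\qquad\omega_*=\min_x\omega(f(x)).$$

**Lemma 2.** *If (4) holds, then:*

*(a) $\mathbb E[\,|f-g|;\ g\le4f]\le12\pi\sqrt{D/(n\omega_*)}$;*

*(b) $\mathbb E[\,g;\ 4f<g\le\gamma]\le8\pi\big(D/n+\gamma D/(\pi m)\big)$ for $\gamma\ge0$;*

*(c) $p_+\big(g>\max(4f,\gamma)\big)\le24D/(nt\gamma)$ for $t\ge1$ and $0<\gamma\le1/t$;*

*(d) $p_+(g>4f)\le14D/(n\omega_*)$.*

*Proof.* Where $g\le4f$, we have $1+\lambda g\le4(1+\lambda f)$ and $\Delta\le f$. The latter gives $f\min(1,t\Delta)\ge\Delta\min(1,tf)$. So (4) implies
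$$\mathbb E[\Delta\,\omega(f);\ g\le4f]\le14\pi D/n.$$
On this set $|f-g|\le3\sqrt{f\Delta}$, and Cauchy–Schwarz gives (a).

Where $g>4f$, we have $\Delta\ge g/4\ge f$. The first inequality in (4) then gives (b), and the second gives (c). On the same set,
$$\frac\Delta{1+\lambda g}\ge\frac f{4(1+\lambda f)},\qquad\min(1,t\Delta)\ge\min(1,tf).$$
Thus $\mathbb E[f\omega(f);\ g>4f]\le14\pi D/n$, which gives (d). ∎

For $v\in[0,1]$ we have $\omega(v)\ge\frac12\min(1,1/\lambda)$. Since $\max(1/(\lambda v),tv)\ge\sqrt{t/\lambda}$, we also have $\omega(v)\ge\frac12\min(1,\sqrt{t/\lambda})$. Averaging these bounds,
$$n\omega_*\ge\tfrac14\min\{n,W(n)\}.\tag5$$

### A.3 The Trimming Step

**Lemma 3.** *Let $\Gamma<\infty$, and fix $\gamma\ge0$ and $\alpha\ge D/n$. With probability at least $1-\delta/3$, the following implication holds. If (4) holds and $p_+(S_f)\le\alpha$, then the predictor (2) satisfies*
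$$\operatorname{err}(h)\le12\sqrt{\frac D{n\omega_*}}+8\Big(\frac Dn+\frac{\gamma D}{\pi m}\Big)+60\,\Gamma\alpha.\tag6$$

*Proof.* A binomial variable $X$ with mean $\mu$ has $\Pr(X\ge2\mu+y)\le e^{-y}$ and $\Pr(X\le\mu/2-y)\le e^{-y}$. Take $y=2D$, and take a union bound over the at most $e^{2d}$ sets $S$ defined by pairs $(g,g')$. With probability at least $1-\delta/3$, the fraction $\bar p_+(S)$ of sequenced hits in each such set obeys
$$\bar p_+(S)\le2p_+(S)+2D/n,\qquad p_+(S)\le2\bar p_+(S)+4D/n.$$
So $S_f$ is eligible for selection, and $p_+(\hat S)\le12\alpha$.

By the choice of $\hat S$, after cancelling the common part,
$$\mathbb E_{\hat p}[g;\ S_f\setminus\hat S]\le\mathbb E_{\hat p}[g;\ \hat S\setminus S_f].$$
On $\hat S\setminus S_f$ we have $g>\gamma$, and therefore $g\le4f$. Assumption 2 now gives
$$\mathbb E[g;\ S_f\setminus\hat S]\le\Gamma\,\mathbb E[g;\ \hat S\setminus S_f]\le4\Gamma\pi\,p_+(\hat S)\le48\,\Gamma\pi\alpha.$$

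The error on $\hat S$ is $\mathbb E[f;\hat S]\le12\pi\alpha$. Outside $\hat S$, split $\mathcal X$ into $\{g\le4f\}$, $\{4f<g\le\gamma\}$ and $S_f$. On the last two sets $|f-g|\le g$. Lemma 2(a), Lemma 2(b) and the preceding display bound the three parts. ∎

### A.4 Upper Bound in Theorem 1

Take $\delta=1/4$, so that $D\le4d$. The predictor $h=0$ has error one, so we may assume $n\ge D$. We analyze three estimators. Their bounds depend only on known parameters, so the protocol can use whichever is best.

**No trimming.** Lemma 2(a), Lemma 2(b) with $\gamma=1$, and (5) give
$$\operatorname{err}(g)\le C\left(\sqrt{\frac Dn}+\sqrt{\frac D{W(n)}}+\frac D{\pi m}\right).\tag7$$

**Trimming.** Suppose $t\ge1$ and $\Gamma<\infty$. Put
$$u=\frac n\Gamma,\qquad\gamma=\min\left\{\frac1t,\sqrt{\frac{\pi m}{tu}}\right\},\qquad\alpha=\frac{24D}{nt\gamma}.$$
Lemma 2(c) shows that Lemma 3 applies. Both $\gamma D/(\pi m)$ and $\Gamma\alpha/24$ are at most $D/\min\{u,\sqrt{t\pi mu}\}$. So (7) holds for $h$ with this quantity in place of $D/(\pi m)$.

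The better of the two estimators has last term at most $2D/W(n/\Gamma)$. If $t=0$ or $\Gamma=\infty$, then $W(n/\Gamma)=\pi m$ and (7) already has this form.

**Trusting the model.** It remains to achieve error $C(\sqrt{D/n}+\log\Gamma)$. For $\Gamma>3/2$, take $h=0$. Otherwise maximize the Poisson form of the LeaVS objective,
$$L(g)=\sum_{i=1}^n\log g(x_i)-\frac n\pi\,\mathbb E_{\hat p}\,g.$$
Using $y\le e^{y-1}$ as before, (3) applies with
$$Q(g)=\frac n{2\pi}\Big(\mathbb E\Delta-(\mathbb E_p-\mathbb E_{\hat p})(g-f)\Big).$$
Put $\zeta=\mathbb E\Delta/\pi$. Since $|g-f|\le\Delta+2\sqrt{f\Delta}$,
$$\operatorname{err}(g)\le\zeta+2\sqrt\zeta.\tag8$$
Both $p$ and $\hat p$ sum to one, so $\min w\le1\le\max w$ and $|p-\hat p|\le(\Gamma-1)p$. Hence
$$Q(g)\ge n\big(\zeta/4-(\Gamma-1)\sqrt\zeta\big).$$
By (3), $\sqrt\zeta\le4(\Gamma-1)+2\sqrt{D/n}$. Together with (8), this gives the claim. ∎

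Taking $\Gamma=1$ gives the exact-library baseline in Section 1. For $n$ random cells, the Bernoulli likelihood has $Q(g)=n\,\mathbb E\Delta/2$. Then (3) and (8) give the other baseline.

### A.5 Lower Bound in Theorem 1

**The instances.** Let $\mathcal X$ consist of an inactive sequence, a *decoy*, and a grid with $J$ rows and $r$ columns. A parameter $\theta\in\{1,\dots,r\}^J$ marks one special sequence in each row. For $\rho\ge1$ and $s\in(0,1]$, assign masses and activities as follows.

| Grid sequence | Library mass | Activity |
|---|---|---|
| Ordinary | $b$ | $\gamma$ |
| Special | $\rho b$ | $(1-s)\gamma$ |

Set
$$r=\lfloor\rho\rfloor+1,\qquad J=\lfloor d/\log r\rfloor,\qquad b=\frac{\varphi\pi}{Jr\gamma},\qquad0<\varphi\le\tfrac12.$$
The class $\{f_\theta\}$ has at most $e^d$ members. We use three families.

- **Family I:** $\rho=1$ and $\gamma=1/(2k)$. The decoy has activity $1/k$.
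- **Family II:** $\rho=1/(1-s)$ and $4\pi\le\gamma\le1/(2k)$. The decoy has activity $1/k$.
- **Family III:** $s=\gamma=1$. The decoy has activity $1$.

In each family $\gamma\ge4\pi$, because $k\pi\le1/8$. The grid contributes at most $\varphi\pi\le\pi/2$ to the hit rate, and has library mass at most $2\varphi\pi/\gamma\le1/4$.

Give the decoy the mass needed to make the hit rate exactly $\pi$. This mass is at most $k\pi\le1/8$. The inactive sequence receives the remaining mass, which exceeds $1/2$.

Let $\hat p$ be the average of the libraries $p_\theta$. It agrees with each $p_\theta$ off the grid. On the grid it is constant, with value between $b$ and $\rho b$. So every $p_\theta$ has distortion at most $\rho$.

The law of $f_\theta(x)$ under $p_\theta$ does not depend on $\theta$. Pattern frequencies therefore carry no information about $\theta$. We may also assume that each read comes from a single pattern, since the protocol can draw the pattern itself from the known frequencies.

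**Reduction to one row.** Call two parameters *neighbors* if they differ in one row. For neighbors, let $H_j$ be one minus the Hellinger affinity of a read from a pattern with $j$ passes. Define $H_{\rm lib}$ likewise for a library read.

**Lemma 4.** *Let $H=n\max_jH_j+MH_{\rm lib}$. If $H\le1/32$, then for every protocol there is a $\theta$ under which $\operatorname{err}(h)>s\varphi/16$ with probability at least $2/7$.*

*Proof.* Sum out the reads from last to first. Whichever pool is chosen, each sorted read retains a factor of at least $1-\max_jH_j$ of the affinity. Each library read retains $1-H_{\rm lib}$. So the transcripts under two neighbors have affinity at least $1-H$, and total variation at most $\sqrt{2H}\le1/4$.

For row $i$, let $T_i$ be the set of columns where $h\le(1-s/2)\gamma$. Put
$$Y_i=\frac{|T_i\setminus\{\theta_i\}|}{r-1}+\mathbb I(\theta_i\notin T_i)\in[0,2],$$
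and let $\bar Y$ be the average over rows.

An ordinary sequence in $T_i$ contributes at least $s\gamma b/2$ to $\mathbb E|h-f|$. A special sequence outside $T_i$ contributes at least $\rho s\gamma b/2\ge(r-1)s\gamma b/2$. Therefore
$$\operatorname{err}(h)\ge\frac{s\gamma b(r-1)J}{2\pi}\,\bar Y\ge\frac{s\varphi}4\,\bar Y.$$

Draw $\theta$ uniformly, and condition on its values in the rows other than $i$. Write $\Pr_a$ for the law when $\theta_i=a$. The conditional mean of $Y_i$ is
$$\frac1{r(r-1)}\sum_{a\ne a'}\Big(\Pr\nolimits_a(a'\in T_i)+\Pr\nolimits_{a'}(a'\notin T_i)\Big)\ge\frac34.$$
So $\bar Y$ has mean at least $3/4$. Since $\bar Y\le2$, it exceeds $1/4$ with probability at least $2/7$. ∎

**Information in one read.** Neighbors swap an ordinary sequence with a special one. Let $v_j$ and $v'_j$ be the values of $pf^j(1-f)^{k-j}$ on these two sequences, and let $Z_j=\mathbb E[f^j(1-f)^{k-j}]$. Then
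$$H_j=\frac{\big(\sqrt{v_j}-\sqrt{v'_j}\big)^2}{Z_j},\qquad H_{\rm lib}=b(\sqrt\rho-1)^2.$$

In Families I and II, the inactive sequence gives $Z_0\ge1/2$. For $j\ge1$, the decoy gives
$$Z_j\ge\frac\pi2\,k^{1-j}(1-1/k)^{k-j}\ge\frac{\pi k^{1-j}}{2e}.$$
It follows that
$$\frac{v_0}{Z_0}\le2b,\qquad\frac{v_j}{Z_j}\le\frac{6\varphi}{Jr}(k\gamma)^{j-1}\quad(j\ge1).\tag9$$
Also $(1-(1-s)\gamma)/(1-\gamma)\le1+2s\gamma$ and $k\gamma\le1/2$, so
$$\sqrt{v'_j/v_j}=\sqrt\rho\,(1-s)^{j/2}(1+\xi_j),\qquad0\le\xi_j\le2k\gamma s\le s,\qquad\xi_k=0.\tag{10}$$
We will use $j^22^{1-j}\le9/4$ for integers $j\ge1$.

*Family I.* Here $H_{\rm lib}=0$. The ratio in (10) differs from one by at most $s\max(j,1)$. By (9), with $r=2$ and $\gamma\ge4\pi$,
$$H\le7\,\frac{\varphi s^2}J\,n.\tag{11}$$

*Family II.* For $j=0$, the ratio in (10) differs from one by at most $2s\sqrt\rho$. Thus
$$H_0,\ H_{\rm lib}\le8\rho bs^2\le\frac{8\varphi\pi s^2}{J\gamma}.$$
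For $j=1$ the difference is $\xi_1$. This vanishes if $k=1$, and otherwise $\xi_1^2\le2k\gamma s^2$. For $j\ge2$ the difference is at most $(j-1)s$. By (9), and since $k\le2t$ when $k\ge2$,
$$H_j\le\frac{28\,t\gamma\varphi s^2}{J\rho}\qquad(j\ge1).$$
Hence, for any $u\in[n/\rho,n]$,
$$H\le28\,\frac{\varphi s^2}J\Big(\frac{\pi m}\gamma+tu\gamma\Big).$$

Suppose $t\pi m\le u$. If $t=0$, choose $\gamma=1/2$. If $t\ge1$, choose
$$\gamma=\min\left\{2\sqrt{\frac{\pi m}{tu}},\ \frac1{2k}\right\}.$$
This is at least $4\pi$, because $m\ge u$ and $k\pi\le1/8$. It satisfies $tu\gamma\le2\sqrt{t\pi mu}$. It also satisfies $\pi m/\gamma\le4\sqrt{t\pi mu}$, because $2k\pi m\le4t\pi m\le4\sqrt{t\pi mu}$. In both cases,
$$H\le168\,\frac{\varphi s^2}J\,W(u)\qquad\text{when }t\pi m\le u.\tag{12}$$

*Family III.* Only the all-pass and all-fail patterns occur. Directly, $H_k=b/\pi$ and $H_0,H_{\rm lib}\le2\rho b$. With $u=n/\rho$,
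$$H\le\frac\varphi J(2\pi m+u)\le2\,\frac\varphi J\,W(u)\qquad\text{when }t\pi m\ge u.\tag{13}$$

**Choosing the parameters.** Let $c_0$ be a sufficiently small absolute constant. Each choice below makes $H\le1/32$, so Lemma 4 applies. When $r=2$, we have $J\ge d/2$.

First take Family I with $\varphi=1/2$ and $s=c_0\min\{1,\sqrt{d/n}\}$. By (11),
$$\varepsilon^*\ge c\min\big\{1,\sqrt{d/n}\big\}.\tag{14}$$

Next suppose $\Gamma>1$ and $t\pi m\le n$. Take Family II with $u=n$, $\varphi=1/2$ and $s=c_0\min\{1,\log\Gamma,\sqrt{d/W(n)}\}$. Then $\rho\le\Gamma$ and $r=2$. By (12),
$$\varepsilon^*\ge c\min\big\{1,\log\Gamma,\sqrt{d/W(n)}\big\}.\tag{15}$$
This bound is trivial if $\Gamma=1$. If $t\pi m>n$, then $W(n)\ge n$ and it follows from (14).

Finally suppose $\Gamma\ge2$. Put $\rho=\min\{\Gamma,1/\pi\}$ and $u=n/\rho$. Then $\log r\le\Lambda\le d$, so $J\ge d/(2\Lambda)$. Also $W(u)\le2W(n/\Gamma)$: if $\rho\ne\Gamma$, then $u=\pi n\le\pi m$ and $W(u)\le2\pi m$.

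Use Family II if $t\pi m\le u$, and Family III otherwise. In both cases $s\ge1/2$. With $\varphi=c_0\min\{1,J/W(u)\}$, (12) and (13) give
$$\varepsilon^*\ge c\min\left\{1,\log\Gamma,\frac d{\Lambda W(n/\Gamma)}\right\}.\tag{16}$$
For $\Gamma<2$ we have $W(n/\Gamma)\ge W(n)/2$, so (16) follows from (15).

The three minima in (14)–(16) sum to at least $R(\Lambda)$. This completes the proof of Theorem 1. ∎

For Corollary 1, set $m=n$. Then $W(n)=n(\pi+\sqrt{t\pi})$ and $W(0)=\pi n$. Moreover $W(n/\Gamma)\ge W(n)/e$ when $\log\Gamma\le1$. Substituting into Theorem 1 gives the table.

### A.6 Proof of Theorem 2

(a) Since $\lambda\pi\le1$, we have $\omega(v)\ge1/2$ for $v\le\pi$. Since $t\ge1$, we have $\omega(v)\ge\beta$ for $v\ge\beta$. Thus $\omega_*\ge\beta/2$.

Trim with $\gamma=0$ and $\alpha=28D/(\beta n)$. By Lemma 2(d), Lemma 3 applies. So with probability at least $1-\delta$,
$$\operatorname{err}(h)\le C\left(\sqrt{\frac D{\beta n}}+\frac{\Gamma D}{\beta n}\right).$$

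(b) Take Family II with $k=1$, $\gamma=\varphi=1/2$ and $s=32\varepsilon\le1/4$. Its activities are $0$, $(1-s)/2$, $1/2$ and $1$, and its distortion is less than two. Here $W(u)=\pi m$, so (12) gives $H\le1/32$ whenever $m\le cd/(\pi\varepsilon^2)$. By Lemma 4, the error then exceeds $\varepsilon$ with probability at least $2/7>1/4$ for some $\theta$. ∎
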